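\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Sa}{\mathcal S}
\newcommand{\Fa}{\mathcal F}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\begin{document}
\title{Variance stabilization by the square root matrix function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be a sum of independent positive semidefinite $(r\times r)$ random matrices of norm at most one. This note shows that the fluctuations of $S^{1/2}$ around $(\EE S)^{1/2}$ obey bounds that do not depend on $\EE S$. The largest eigenvalue of $S^{1/2}-(\EE S)^{1/2}$ exceeds $t$ with probability at most $re^{-2t^2}$. The smallest one lies below $-t-\kappa$ with probability at most $r(1+t)e^{-t^2}$, where $\kappa=0$ if the summands have a common mean and $\kappa=1/2$ otherwise. These are the exponents of Okamoto's inequalities for the binomial law, and both are optimal. The proof rests on a sharp trace inequality for the Fr\'echet derivative of the square root.
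\end{abstract}

\section{Introduction}

Square roots of random covariance matrices appear in statistics, in simulation and in ensemble filtering. With these applications in view, Del Moral and Niclas~\cite{dn} expanded the principal square root to any order and estimated the remainders. The expansion is used in~\cite{bdn} to study the bias of the square root of a Wishart matrix. Its error terms involve negative powers of the smallest eigenvalue of the mean and positive powers of the perturbation, whose size grows with the largest eigenvalue.

In dimension one these two effects cancel. The square root stabilizes the variance of counts~\cite{bartlett}, and Okamoto~\cite{okamoto} proved that every binomial variable $S$ satisfies
\begin{equation}\label{okamoto}
\PP\big(\sqrt S-\sqrt{\EE S}\geq t\big)\leq e^{-2t^2},\qquad
\PP\big(\sqrt S-\sqrt{\EE S}\leq -t\big)\leq e^{-t^2}.
\end{equation}
Does the cancellation survive for matrices, whose mean may have eigenvalues at arbitrarily many scales, all coupled by the noise? We show that it does for bounded summands, with the same exponents.

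We write $\Sa_r$ for the space of Hermitian $(r\times r)$-matrices, which contains the real symmetric ones. It carries the Loewner order $\leq$ and the spectral norm $\Vert\cdot\Vert$. The positive semidefinite and positive definite cones are $\Sa_r^0$ and $\Sa_r^+$. A real number $u$ also stands for the matrix $uI$. Let $\varphi(A)=A^{1/2}$ on $\Sa_r^0$. For $A\in\Sa_r^+$, the $k$-th Fr\'echet derivative of $\varphi$ in the direction $H$ is denoted by $\nabla^k\varphi(A)\cdot H$. As recalled in~\cite{dn},
\begin{equation}\label{derivative}
\nabla\varphi(A)\cdot H=\int_0^\infty e^{-t\varphi(A)}\,H\,e^{-t\varphi(A)}\,dt .
\end{equation}

Consider independent random matrices $X_1,\ldots,X_N\in\Sa_r$ with $0\leq X_k\leq L$, for some constant $L>0$, and set
$$
S=\sum_{1\leq k\leq N}X_k,\qquad A=\EE S,\qquad D=L^{-1/2}\,\big(\varphi(S)-\varphi(A)\big).
$$
The matrix $A$ may be singular. We put $\kappa=0$ if all the $X_k$ have the same mean, and $\kappa=1/2$ otherwise.

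\begin{theo}\label{main}
For any $\theta\geq0$ and any deterministic $K\in\Sa_r$ we have
\begin{align}
\EE\tr e^{K+2\theta D}&\leq e^{\theta^2/2}\,\tr e^K,\label{mgf-up}\\
\EE\tr e^{K-2\theta D}&\leq (1+\theta)\,e^{\theta^2+2\kappa\theta}\,\tr e^K.\label{mgf-low}
\end{align}
In particular, for any $t\geq0$,
\begin{equation}\label{tails}
\PP\big(\lambda_{\max}(D)\geq t\big)\leq r\,e^{-2t^2},\qquad
\PP\big(\lambda_{\min}(D)\leq -t-\kappa\big)\leq r\,(1+t)\,e^{-t^2},
\end{equation}
and $\EE\Vert D\Vert\leq\sqrt{\log(2r)}+\kappa+1/4$.
\end{theo}

The main ingredient is a deterministic inequality of Schwarz type.

\begin{theo}\label{trace}
Let $A,\rho\in\Sa_r^+$, $H\in\Sa_r$ and $Y=\nabla\varphi(A)\cdot H$. Then
\begin{equation}\label{schwarz}
\int_0^1\tr\big(\rho^v\,Y\rho^{1-v}\,Y\big)\,dv\leq
\tr\Big(\rho\;\nabla\varphi(A)\cdot\big[\nabla\varphi(A)\cdot H^2\big]\Big).
\end{equation}
Equality holds when $A$, $\rho$ and $H$ commute.
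\end{theo}

Theorem~\ref{main} determines the worst-case error for bounded samples up to an additive $o(1)$. It also frees the Taylor expansion of $\varphi(S)$ from the largest eigenvalue of $A$.

\begin{cor}\label{covariance}
Let $P_N=N^{-1}\sum_{k\leq N}\xi_k\xi_k'$ and $P=\EE P_N$, where the $\xi_k$ are independent copies of a random vector $\xi\in\mathbb R^r$ with $|\xi|\leq1$. Taking the supremum over $N$ and over the law of $\xi$, we have, as $r\to\infty$,
$$
\sup\ \sqrt N\ \EE\Vert\varphi(P_N)-\varphi(P)\Vert=\sqrt{\log r}+o(1).
$$
\end{cor}

\begin{cor}\label{taylor}
In the setting of theorem~\ref{main}, assume that $\lambda=\lambda_{\min}(A)>0$. Let $t\geq0$ be such that
$\epsilon:=\big(1+(t+\kappa)\sqrt{L/\lambda}\big)^2-1\leq1$.
With probability at least $1-r(2+t)e^{-t^2}$ we have, for all $n\geq0$,
\begin{equation}\label{remainder}
\Big\Vert\varphi(S)-\sum_{0\leq k\leq n}\frac1{k!}\,\nabla^k\varphi(A)\cdot(S-A)\Big\Vert
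\leq\binom{2n}{n}\,4^{-n}\,\sqrt\lambda\ \epsilon^{n+1}.
\end{equation}
\end{cor}

Some remarks on these statements are in order.

The exponents in (\ref{tails}) cannot be increased, even for $r=L=1$. Let $S$ be binomial with parameters $(N,p)$. For fixed $p$, the variable $D$ converges in law to a centered Gaussian of variance $(1-p)/4$, and $p$ can be taken arbitrarily small. For $p=t^2/N$ we have $\PP(D\leq-t)=\PP(S=0)\to e^{-t^2}$. We do not know whether the factor $1+t$ and the shift $\kappa$ can be removed from (\ref{tails}). Unbounded summands, such as those of a Wishart matrix, are not covered.

As an example with unequal means, let $S$ be the Laplacian of the graph obtained by keeping each edge of a simple graph on $r$ vertices independently. Here $L=2$, so
$$
\EE\Vert\varphi(S)-\varphi(A)\Vert\leq\sqrt2\,\big(\sqrt{\log(2r)}+3/4\big)
$$
whatever the degrees and the retention probabilities.

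The spectral norm estimate of~\cite{dn} is (\ref{remainder}) with $\Vert S-A\Vert/\lambda$ in place of $\epsilon$. That ratio can be of order $\sqrt{L\Vert A\Vert}/\lambda$. In such cases corollary~\ref{taylor} gains, for fixed $n$ and $t$, the power $(n+1)/2$ of the condition number of $A$.

We now compare theorem~\ref{main} with what earlier results give. The matrix Chernoff inequalities of Ahlswede and Winter~\cite{aw} and Tropp~\cite{tropp} control the extreme eigenvalues of $S$, and Gittens and Tropp~\cite{gt} treat the interior ones. Sharper estimates for independent sums are found in~\cite{bvh,tropp26}. None of these results concerns the matrix $\varphi(S)-\varphi(A)$. When $\Vert A\Vert\geq L\log(2r)$, the matrix Bernstein inequality~\cite{tropp} can be combined with the Lipschitz estimate of van Hemmen and Ando~\cite{hemmen}, or with the H\"older estimate in~\cite[section X.1]{bhatia}. The resulting bounds on $\EE\Vert D\Vert$ have respective orders
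$$
\big(\log(2r)\ \Vert A\Vert/\lambda_{\min}(A)\big)^{1/2}\qquad\mbox{and}\qquad\big(\log(2r)\ \Vert A\Vert/L\big)^{1/4}.
$$
Both are unbounded in $A$.

Two natural shortcuts are not available. First, a uniform comparison of the lengths $|\varphi(S)v|$ and $|\varphi(A)v|$ over unit vectors does not bound $\Vert D\Vert$ up to a universal constant, since the matrix modulus is not Lipschitz uniformly in the dimension~\cite{kato}. Second, one cannot take square roots in an inequality $S\leq(\varphi(A)+t)^2$, because it may require a much larger $t$. To see this, take $X_k=\xi_k\xi_k'$ with $\xi_k=(e_0\pm e_k)/\sqrt2\in\mathbb R^{N+1}$ and independent fair signs. Then $A=\frac12\operatorname{diag}(N,1,\ldots,1)$ and $S-A=\frac12\sqrt N(e_0v'+ve_0')$ for a unit vector $v\perp e_0$. The inequality forces $N/4\leq(t\sqrt{2N}+t^2)(t\sqrt2+t^2)$, so $t$ is at least of order $N^{1/6}$.

The left side of (\ref{schwarz}) is the Kubo--Mori form, that is, the Hessian of the trace exponential. In matrix concentration it is customary to bound this form by $\tr(\rho Y^2)$; see for instance~\cite{pmt}. Here that step would lose a factor proportional to the dimension. Indeed, take
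$$
\varphi(A)=\operatorname{diag}(1,a,\ldots,a^n),\qquad H=\sum_{j=1}^n a^j(e_0e_j'+e_je_0'),\qquad w=\sum_{j=1}^ne_j,
$$
and let $\rho\to ww'$ and then $a\to\infty$. The quantity $\tr(\rho Y^2)$ tends to $n^2$, while the right side of (\ref{schwarz}) tends to $n/4$.

Theorem~\ref{trace} is a noncommutative form of Lin's inequality~\cite{lin} for the logarithmic mean,
$$
\Lambda(p,q):=\int_0^1p^vq^{1-v}\,dv\leq\Big(\frac{p^{1/3}+q^{1/3}}2\Big)^3 ,
$$
which is the case $\rho=\operatorname{diag}(p,q)$, $A=\rho^{2/3}$, $H=e_1e_2'+e_2e_1'$. Its proof produces the Jacobi matrix of the Legendre polynomials, familiar from Gauss's continued fraction for the logarithm. In section~\ref{sec-main} we integrate the summands one at a time under a trace exponential, as in~\cite{aw,tropp}. Theorem~\ref{trace} replaces Lieb's concavity theorem in that scheme and allows the tilting parameter to be a matrix.

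\section{Proof of theorem~\ref{trace}}\label{sec-trace}

Write $M\circ M'=(MM'+M'M)/2$. For $c\in\Sa_r^+$ we set
$$
T_cH:=2\,\nabla\varphi(c^2)\cdot H .
$$
In an eigenbasis of $c$, this map multiplies the $(j,l)$ entry by $2/(c_j+c_l)$. It is therefore the inverse of $M\mapsto c\circ M$, and both maps are self-adjoint for the trace inner product. By (\ref{derivative}), $T_c$ preserves the Loewner order.

Fix $c=\varphi(A)$, and put $T=T_c$, $U=T\rho$ and $W=TU$. Thus $c\circ W=U$ and $c\circ U=\rho$. For $k\geq0$ and $y\in\Sa_r$ we define
$$
Q_k(y)=k\tr(\rho y^2)+k\tr(U\,ycy)+\tr\big(W(c\circ y)^2\big).
$$
With $y_0=TH=2Y$, the right side of (\ref{schwarz}) equals $\frac14\tr(WH^2)=\frac14Q_0(y_0)$. So we have to prove that
\begin{equation}\label{goal}
Q_0(y_0)\geq\int_0^1\tr\big(\rho^vy_0\rho^{1-v}y_0\big)\,dv .
\end{equation}

\begin{lem}\label{recursion}
Given $y\in\Sa_r$, let $\delta M=i(My-yM)$ and $z=\frac12T(\delta c)\in\Sa_r$. For any $k\geq0$,
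$$
Q_k(y)=(2k+1)\tr(\rho y^2)-(k+1)\tr(z\,\delta\rho)+Q_{k+1}(z).
$$
\end{lem}

\begin{proof}
The map $\delta$ is a derivation, it preserves $\Sa_r$, and $\tr(M\,\delta M')=-\tr(\delta M\,M')$. Expanding the products gives
$$
(c\circ y)^2=c\circ(ycy)+\tfrac14(\delta c)^2,\qquad ycy=c\circ y^2+\tfrac12\,\delta^2c .
$$
Since $\delta c=2\,c\circ z$, it follows that
\begin{align*}
\tr\big(W(c\circ y)^2\big)&=\tr(U\,ycy)+\tr\big(W(c\circ z)^2\big),\\
\tr(U\,ycy)&=\tr(\rho y^2)-\tr\big(z\,(c\circ\delta U)\big).
\end{align*}
Hence
\begin{equation}\label{halfway}
Q_k(y)=(2k+1)\tr(\rho y^2)-(k+1)\tr\big(z\,(c\circ\delta U)\big)+\tr\big(W(c\circ z)^2\big).
\end{equation}
Applying $\delta$ to $\rho=c\circ U$ yields $c\circ\delta U=\delta\rho-U\circ\delta c$. Moreover $z\circ\delta c=zcz+c\circ z^2$. Therefore
$$
\tr\big(z\,(c\circ\delta U)\big)=\tr(z\,\delta\rho)-\tr\big(U\,(z\circ\delta c)\big)
=\tr(z\,\delta\rho)-\tr(U\,zcz)-\tr(\rho z^2).
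$$
Substituting this in (\ref{halfway}) proves the lemma.
\end{proof}

Define $y_{k+1}=\frac i2\,T(cy_k-y_kc)$. In an eigenbasis of $c$, each step multiplies the $(j,l)$ entry by $i(c_j-c_l)/(c_j+c_l)$, which has modulus less than one. Thus $y_k\to0$ geometrically and $Q_k(y_k)\to0$. Iterating lemma~\ref{recursion} gives the absolutely convergent expansion
$$
Q_0(y_0)=\sum_{k\geq0}\Big[(2k+1)\tr(\rho y_k^2)-(k+1)\tr\big(y_{k+1}\,i(\rho y_k-y_k\rho)\big)\Big].
$$
We now pass to an eigenbasis of $\rho$, with eigenvalues $\rho_j$, and let $a_k^{jl}$ be the modulus of the $(j,l)$ entry of $y_k$. Then
$$
Q_0(y_0)\geq\sum_{j,l}\sum_{k\geq0}\Big[(2k+1)\,\frac{\rho_j+\rho_l}2\,(a_k^{jl})^2-(k+1)\,|\rho_j-\rho_l|\,a_k^{jl}a_{k+1}^{jl}\Big].
$$
The right side of (\ref{goal}) equals $\sum_{j,l}\Lambda(\rho_j,\rho_l)(a_0^{jl})^2$. It remains to check that, for $p,q>0$ and any real sequence $(a_k)$ with geometric decay,
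\begin{equation}\label{legendre}
\sum_{k\geq0}\Big[(2k+1)\,\frac{p+q}2\,a_k^2-(k+1)\,|p-q|\,a_ka_{k+1}\Big]\geq\Lambda(p,q)\,a_0^2 .
\end{equation}

Let $\mu$ be the uniform probability on $[-1,1]$, let $P_k$ be the Legendre polynomials, and set $f=\sum_k(2k+1)a_kP_k$. The relations $\mu(P_kP_l)=1_{k=l}/(2k+1)$ and $(2k+1)xP_k=(k+1)P_{k+1}+kP_{k-1}$ give
$$
\mu(f)=a_0,\qquad\mu(f^2)=\sum_k(2k+1)a_k^2,\qquad\mu(xf^2)=2\sum_k(k+1)a_ka_{k+1}.
$$
So the left side of (\ref{legendre}) is $\mu(wf^2)$, where $w(x)=\frac12(p+q-|p-q|x)>0$. A direct integration shows that $\mu(1/w)=1/\Lambda(p,q)$. Hence (\ref{legendre}) is the Cauchy--Schwarz inequality $\mu(f)^2\leq\mu(wf^2)\,\mu(1/w)$.

When $A$, $\rho$ and $H$ commute, both sides of (\ref{schwarz}) equal $\frac14\tr(\rho A^{-1}H^2)$. This completes the proof. \qed

\section{Proof of theorem~\ref{main}}\label{sec-main}

By homogeneity we take $L=1$, and we may assume $\theta>0$. We use the standard facts that $\varphi$ is operator monotone and that $K\mapsto\tr e^K$ is increasing and convex. For $B\in\Sa_r^0$ and $c\in\Sa_r^+$ we have the tangent inequality
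\begin{equation}\label{tangent}
T_cB-2\varphi(B)+c=T_c\big((\varphi(B)-c)^2\big)\geq0 .
\end{equation}
This is the first order remainder formula of~\cite{dn}. The entrywise description of $T_c$ also shows that $T_cI=c^{-1}$ and $\partial_uT_{c+u}=-T_{c+u}^2$. We introduce the linear maps
$$
\Phi_{c,\theta}=\int_0^\theta T_{c+u}\,du .
$$

\begin{lem}\label{onestep}
Let $X$ be a random matrix with $0\leq X\leq1$ and mean $B$. For any deterministic $K\in\Sa_r$ and $c\in\Sa_r^+$,
\begin{align}
\EE\tr\exp(K+\Phi_{c,\theta}X)&\leq\tr\exp(K+\theta\,T_cB),\label{step-up}\\
\EE\tr\exp(K-\Phi_{c,\theta}X)&\leq\tr\exp(K-\theta\,T_{c+\theta}B).\label{step-low}
\end{align}
\end{lem}

\begin{proof}
Fix a value of $X$, and put $\rho_u=\exp(K+\Phi_{c,u}X)$, $m(u)=\tr\rho_u$ and $Y_u=T_{c+u}X$. Then $m'(u)=\tr(\rho_uY_u)$. By Duhamel's formula and theorem~\ref{trace},
$$
m''(u)=\int_0^1\tr\big(\rho_u^vY_u\rho_u^{1-v}Y_u\big)\,dv-\tr\big(\rho_u\,T_{c+u}^2X\big)
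\leq\tr\big(\rho_u\,T_{c+u}^2(X^2-X)\big)\leq0 .
$$
So $m$ is concave. The inequality $m(\theta)\leq m(0)+\theta m'(0)$ reads
$$
\tr\exp(K+\Phi_{c,\theta}X)\leq\tr e^K+\theta\tr\big(e^K\,T_cX\big).
$$
The inequality $m(0)\leq m(\theta)-\theta m'(\theta)$, used with $K-\Phi_{c,\theta}X$ in place of $K$, reads
$$
\tr\exp(K-\Phi_{c,\theta}X)\leq\tr e^K-\theta\tr\big(e^K\,T_{c+\theta}X\big).
$$
Both right sides are affine in $X$. We take expectations and apply the convexity bound $\tr e^K+\tr(e^KM)\leq\tr e^{K+M}$.
\end{proof}

We first prove (\ref{mgf-up}). Applying (\ref{step-up}) to each summand in turn, conditionally on the others, we obtain
$$
\EE\tr\exp(K+\Phi_{c,\theta}S)\leq\tr\exp(K+\theta\,T_cA).
$$
Choose $c=\varphi(A)+\epsilon$ with $\epsilon>0$. Then $T_cA=Ac^{-1}\leq\varphi(A)$, and (\ref{tangent}) gives
$$
\Phi_{c,\theta}S\geq\int_0^\theta\big(2\varphi(S)-c-u\big)\,du=2\theta\varphi(S)-\theta\varphi(A)-\theta\epsilon-\theta^2/2 .
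$$
Replacing $K$ by $K-\theta\varphi(A)$ and letting $\epsilon\to0$ yields (\ref{mgf-up}).

Tangents only bound $\varphi$ from above. For (\ref{mgf-low}) we use the following lower bound on its increments, with a base point $s$ that will follow the partial sums.

\begin{lem}\label{increment}
Let $s\in\Sa_r^0$, $0\leq X\leq1$ and $\eta=\eta(\theta):=\frac12\big(\sqrt{1+\theta^2}-\theta\big)$. Then
$$
2\theta\,\big(\varphi(s^2+X)-s\big)\geq\Phi_{s+\eta,\theta}X .
$$
\end{lem}

\begin{proof}
All integrals are over $u\in[\eta,\eta+\theta]$. Put $Z_u=T_{s+u}X$ and $Y=(2\theta)^{-1}\int Z_u\,du$. We have $0\leq Z_u\leq(s+u)^{-1}\leq1/u$, so $u^2Z_u^2\leq uZ_u$. Since $4\eta(\eta+\theta)=1$, we also have $\int u^{-2}du=4\theta$. The Cauchy--Schwarz inequality, applied to the vectors $Z_uv$, gives
$$
Y^2\leq\frac1{4\theta^2}\int u^{-2}\,du\int u^2Z_u^2\,du\leq\frac1\theta\int uZ_u\,du .
$$
From $s\circ Z_u=X-uZ_u$ we get
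$$
(s+Y)^2=s^2+X-\frac1\theta\int uZ_u\,du+Y^2\leq s^2+X .
$$
Operator monotonicity now gives $s+Y\leq\varphi(s^2+X)$.
\end{proof}

\begin{lem}\label{adapted}
Let $0\leq X_k\leq1$, $1\leq k\leq N$, be adapted to a filtration $(\Fa_k)$, not necessarily independent, with sum $S$. Set $B_k=\EE(X_k\,|\,\Fa_{k-1})$ and $G=N^{-1/2}\sum_k\varphi(B_k)$. Then
$$
\EE\tr\exp\big(K+2\theta(G-\varphi(S))\big)\leq(1+\theta)\,e^{\theta^2}\,\tr e^K .
$$
\end{lem}

\begin{proof}
Define an increasing sequence by $\theta_0=0$ and
$$
2d_k\theta_k=\theta^2/N,\qquad d_k:=\theta_k-\theta_{k-1}>0 .
$$
Since $\theta_k^2-\theta_{k-1}^2\leq2d_k\theta_k$, we have $\theta_N\leq\theta$. Put $\eta_k=\eta(\theta_k)$ and
$$
s_k=\varphi\Big(\sum_{j\leq k}X_j\Big),\qquad G_k=N^{-1/2}\sum_{j\leq k}\varphi(B_j),\qquad
M_k=\tr\exp(K+2\theta G_k-2\theta_ks_k).
$$
Lemma~\ref{increment} gives $2\theta_ks_k\geq2\theta_ks_{k-1}+\Phi_{s_{k-1}+\eta_k,\theta_k}X_k$. The matrices $G_k$ and $s_{k-1}$ are $\Fa_{k-1}$-measurable, so (\ref{step-low}) applies conditionally. With $c_k=s_{k-1}+\eta_k+\theta_k$ it yields
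$$
\EE(M_k\,|\,\Fa_{k-1})\leq\tr\exp\big(K+2\theta G_k-2\theta_ks_{k-1}-\theta_kT_{c_k}B_k\big).
$$
We use (\ref{tangent}) with $B=\theta_kB_k/(2d_k)$ and multiply by $2d_k$:
$$
\theta_kT_{c_k}B_k\geq2\sqrt{2d_k\theta_k}\ \varphi(B_k)-2d_kc_k=2\theta\,(G_k-G_{k-1})-2d_kc_k .
$$
Consequently
$$
\EE(M_k\,|\,\Fa_{k-1})\leq e^{2d_k(\theta_k+\eta_k)}\,M_{k-1}.
$$
Now $\sum_k2d_k\theta_k=\theta^2$. Also $2\eta_k\leq1/(1+\theta_k)$, so that
$$
\sum_k2d_k\eta_k\leq\int_0^{\theta_N}\frac{du}{1+u}\leq\log(1+\theta).
$$
The lemma follows from $M_0=\tr e^K$ and $\theta_Ns_N\leq\theta\varphi(S)$.
\end{proof}

For independent summands with a common mean we have $B_k=A/N$ and $G=\varphi(A)$. This proves (\ref{mgf-low}) when $\kappa=0$.

For unequal means, we reveal the summands in a random order. Let $N\geq2$, $A_j=\EE X_j$ and $\bar A=A/N$. Let $\sigma$ be a uniform permutation independent of the $X_j$. We apply lemma~\ref{adapted} to the sequence $X_{\sigma(k)}$, with $\Fa_k$ generated by the pairs $(\sigma(j),X_{\sigma(j)})$, $j\leq k$. The sum $S$ is unchanged, and
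$$
B_k=\frac1m\sum_{j\geq k}A_{\sigma(j)},\qquad m=N-k+1 .
$$
Thus $G$ depends only on $\sigma$ and is independent of $S$. By Jensen's inequality, the conclusion of lemma~\ref{adapted} still holds with $\EE G$ in place of $G$. To obtain (\ref{mgf-low}) with $\kappa=1/2$, it suffices to show that
\begin{equation}\label{meanG}
\EE G\geq\varphi(A)-1/2 .
\end{equation}

The matrix $B=B_k$ has mean $\bar A$. The variance formula for sampling without replacement, together with $A_j^2\leq A_j$, gives
$$
\EE B^2-\bar A^2=\frac{\epsilon_m}N\sum_j(A_j-\bar A)^2\leq\epsilon_m\bar A,\qquad\epsilon_m:=\frac{N-m}{m(N-1)} .
$$
For $m=N$ we have $B=\bar A$. For $m<N$ and $u>0$, put $Z=(\bar A+\epsilon_m+u)^{-1}$. Expanding
$$
\big(1-Z(B+u)\big)\,B(B+u)^{-1}\,\big(1-(B+u)Z\big)\geq0
$$
and taking expectations, we find
$$
\EE\big[B(B+u)^{-1}\big]\geq2\bar AZ-Z\big(\EE B^2+u\bar A\big)Z\geq\bar AZ .
$$
We integrate against $\pi^{-1}u^{-1/2}du$ on $(0,\infty)$ to obtain
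$$
\EE\varphi(B)\geq\bar A\,(\bar A+\epsilon_m)^{-1/2}\geq\varphi(\bar A)-\sqrt{\epsilon_m}/\pi .
$$
To check the last step, take $x\geq0$ and set $v^2=x/(x+\epsilon_m)$ with $v\geq0$. Then
$$
\Big(\sqrt x-\frac x{\sqrt{x+\epsilon_m}}\Big)^2=\epsilon_m\,\frac{v^2(1-v)}{1+v}.
$$
The last fraction is largest at $v=(\sqrt5-1)/2$, where it equals $v^5<0.091<\pi^{-2}$.

It remains to sum these errors. The function $g(x)=1/(2\sqrt{x(1-x)})$ is convex on $(0,1)$ and has integral $\pi/2$. Pairing $m$ with $N-m$ gives
$$
\frac1{\sqrt N}\sum_{m=1}^{N-1}\sqrt{\epsilon_m}=\frac1{\sqrt{N(N-1)}}\sum_{m=1}^{N-1}g(m/N)\leq\frac1{N-1}\sum_{m=1}^{N-1}g(m/N)\leq\frac\pi2 .
$$
The last step is Jensen's inequality, since $m/N$ is the mean of the $m$-th order statistic of $N-1$ independent uniform variables on $[0,1]$. This proves (\ref{meanG}), and hence (\ref{mgf-low}).

Finally take $K=0$. Markov's inequality gives (\ref{tails}), with $\theta=2t$ in (\ref{mgf-up}) and $\theta=t$ in (\ref{mgf-low}). Adding (\ref{mgf-up}) and (\ref{mgf-low}) and using Jensen's inequality, we get
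\begin{equation}\label{mean}
\EE\Vert D\Vert\leq\kappa+\frac\theta2+\frac{\log\big(r(2+\theta)\big)}{2\theta}.
\end{equation}
The stated bound on $\EE\Vert D\Vert$ follows from $2+\theta\leq2e^{\theta/2}$ and the choice $\theta=\sqrt{\log(2r)}$. \qed

\section{Proof of corollaries~\ref{covariance} and~\ref{taylor}}

The upper bound in corollary~\ref{covariance} is (\ref{mean}) with $X_k=\xi_k\xi_k'$, $\kappa=0$ and $\theta=\sqrt{\log r}$.

For the lower bound, let $\xi$ be uniform on the canonical basis and take $N=\lfloor r(\log r-\log\log r)\rfloor$. Let $Z$ count the basis vectors missing from the sample. Then $\EE Z=r(1-1/r)^N\sim\log r$. Since $(1-2/r)^N\leq(1-1/r)^{2N}$, we have $\operatorname{Var}Z\leq\EE Z$, and Chebyshev's inequality gives $\PP(Z=0)\leq1/\EE Z$. When $Z>0$, the matrix $P_N$ is singular while $P=I/r$. Therefore
$$
\sqrt N\ \EE\Vert\varphi(P_N)-\varphi(P)\Vert\geq\sqrt{N/r}\ \big(1-1/\EE Z\big)=\sqrt{\log r}-o(1).
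$$
This proves corollary~\ref{covariance}.

We turn to corollary~\ref{taylor}. Put $\alpha=\sqrt\lambda$, $x=(t+\kappa)\sqrt{L/\lambda}$ and $\Delta=\varphi(S)-\varphi(A)$. By (\ref{tails}), the event $\Vert\Delta\Vert\leq\alpha x$ has the required probability, and we work on this event. Let $F_k=\frac1{k!}\nabla^k\varphi(A)\cdot(S-A)$. From $S-A=2\varphi(A)\circ\Delta+\Delta^2$ we get the first of the identities
$$
F_1=\Delta+\nabla\varphi(A)\cdot\Delta^2,\qquad
F_k=-\nabla\varphi(A)\cdot\sum_{p=1}^{k-1}F_pF_{k-p}\quad(k\geq2).
$$
The second is the recursion of~\cite[theorem 1.1]{dn}, obtained by equating coefficients in $\varphi(A+uH)^2=A+uH$.

By (\ref{derivative}) we have $\Vert\nabla\varphi(A)\cdot M\Vert\leq\Vert M\Vert/(2\alpha)$. Hence $\Vert F_1\Vert\leq\alpha(x+x^2/2)=\alpha\epsilon/2$. The coefficients of $1-\sqrt{1-z}=\sum_{k\geq1}b_kz^k$ satisfy
$$
b_1=\frac12,\qquad b_k=\frac12\sum_{p=1}^{k-1}b_pb_{k-p}\quad(k\geq2),\qquad\sum_{k>n}b_k=\binom{2n}n4^{-n}.
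$$
The Catalan induction of~\cite{dn}, started from this bound on $F_1$, gives $\Vert F_k\Vert\leq\alpha b_k\epsilon^k$ for all $k\geq1$. As $\epsilon\leq1$, the series $F=\varphi(A)+\sum_{k\geq1}F_k$ converges absolutely and $\Vert F-\varphi(A)\Vert\leq\alpha$. So $F\in\Sa_r^0$. The recursion shows that $F^2=S$, hence $F=\varphi(S)$. Summing the bounds on $\Vert F_k\Vert$ over $k>n$ gives (\ref{remainder}). \qed

\end{document}
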